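# Which margins do SVM's attain on pure noise and at the onset of overfitting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Steinwart says that on most training samples the decision function of a support vector machine (SVM) is close to the minimizer of the conditional risk. It needs slowly decreasing regularization parameters $\lambda_n$, and it omits the region where both labels are equally likely. We find the limiting margin distribution beyond both restrictions for Matérn-type kernels of integer Sobolev order $m>d/2$ on $\mathbb R^d$.

On an open region of pure noise the margins of the hinge loss SVM converge to an atomless law on $[-1,1]$ that depends only on $m$ and $d$. This law comes from a double obstacle problem driven by white noise. Given $\lambda_nn^{2m/d}\to\infty$, it appears if and only if $\lambda_n^2n\to0$. For noisy distributions with a density, Steinwart's conclusion itself holds for a null sequence $(\lambda_n)$ if and only if $\lambda_nn^{2m/d}\to\infty$. At this threshold the limit is the margin law of an SVM trained on an infinite Poisson sample. As an application we compute the limiting fraction of margin errors.

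## 1 Introduction

Data-dependent bounds estimate the risk of a classifier from its behaviour on the training set, most often from its margins. To know what such a bound will report, one has to know which margins the algorithm produces.

For SVM's with a universal kernel and loss $\max\{0,1-t\}^p$, $p\in\{1,2\}$, this was studied by Steinwart [17, Thm. 1]. If $\lambda_n\to0$ and $\lambda_n^{p+1}n\to\infty$, the decision function approaches the minimizer of the conditional risk on almost all samples with $P(1|x_i)\ne1/2$. Two questions remain. The first concerns the samples with $P(1|x_i)=1/2$. There every value in $[-1,1]$ minimizes the conditional hinge risk, so risk estimates cannot identify the margins, and [17] only locates the fraction of margin errors in an interval. The second is how fast $\lambda_n$ may decrease, and what replaces the theorem when it fails.

Later work established convergence to the *set* of conditional minimizers and computed limiting fractions of support vectors (cf. [18], [19], [4]). Oracle inequalities control the risk for much smaller $\lambda_n$ (cf. [6] and [20, Ch. 7]). A sharp condition for consistency at the training points was recently found for kernel ridge regression on grids [14]. Overfitting estimators in Sobolev spaces are known to be inconsistent (cf. [15], [9]), but these results are lower bounds and give no limit law. Exact asymptotics are available for linear SVM's whose dimension grows with the sample size (cf. [13], [11]). To our knowledge, the limiting margins for a fixed universal kernel were known neither on an open region of pure noise nor at the point where overfitting begins.

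We determine both limits for Sobolev kernels of integer order (Theorems 1 and 2). We also relax the condition of [17, Thm. 1] for every universal kernel (Theorem 3). The last step uses familiar tools, namely clipping [20] and the effective dimension [22].

For the two limit theorems we magnify the decision function around a random point. This device is borrowed from multiscale variational problems and from local weak convergence (cf. [1], [2]). The main work is a local energy estimate and the proof that the limit problems have only one solution. The white noise problem is a relative of the random-field surfaces in [8], here confined between two walls. In the Poisson problem we meet an infinite-volume form of the non-uniqueness of the SVM offset (cf. [7]).

## 2 Preliminaries

Let $X$ be a compact metric space, $Y:=\{-1,1\}$, and $P$ a Borel probability measure on $X\times Y$ with marginal $P_X$ and Bayes risk $\mathcal R_P$. We write $\eta(x):=P(1|x)$, $s:=\min\{\eta,1-\eta\}$ and $\hat X:=\{\eta\ne1/2\}$. The training set $T=((x_1,y_1),\dots,(x_n,y_n))$ has law $P^n$. A continuous kernel $k$ is *universal* if its RKHS $H$ is dense in $C(X)$.

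Put $L(t):=\max\{0,1-t\}$. For $p\in\{1,2\}$ the $p$-norm soft margin classifier ($p$-SMC) computes the minimizer $f_n\in H$ of $\lambda_n\|f\|_H^2+\frac1n\sum_iL^p(y_if(x_i))$. We fix the target margin at $1$, since a target margin $\gamma$ only multiplies the solution by $\gamma$ and replaces $\lambda_n$ by $\gamma^{2-p}\lambda_n$. Comparison with $f=0$ gives
$$\lambda_n\|f_n\|_H^2+\frac1n\sum_iL^p(y_if_n(x_i))\le1.\tag{1}$$
Let $\Lambda_p:=-\partial L^p$. Thus $\Lambda_2(t)=\{2L(t)\}$, while $\Lambda_1(t)$ is $\{1\}$, $[0,1]$ or $\{0\}$ for $t<1$, $t=1$ or $t>1$. There are coefficients $\alpha_i\in\Lambda_p(y_if_n(x_i))$ with
$$2\lambda_n\langle f_n,g\rangle_H=\frac1n\sum_i\alpha_iy_ig(x_i)\qquad(g\in H).\tag{2}$$

We write $\bar t$ for $t$ clipped to $[-1,1]$, and set $f_1^*:=\operatorname{sign}(2\eta-1)$ and $f_2^*:=2\eta-1$. The conclusion of [17, Thm. 1] is equivalent to
$$\frac1n\sum_{x_i\in\hat X}|\bar f_n(x_i)-f_p^*(x_i)|\to0\quad\text{in probability}.\tag{S}$$
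Indeed, where $|f_p^*|=1$ the deviation used in [17] is one-sided, which amounts to clipping. Elsewhere $|t-f_p^*|\ge|\bar t-f_p^*|\ge\min\{|t-f_p^*|,1-|f_p^*|\}$.

To describe other limits, let $A\subset X$ be a Borel set and $(\pi_x)_{x\in A}$ probability measures on $Y\times[-1,1]$. We say that the $p$-SMC has **margin law $(\pi_x)$ on $A$** if
$$\frac1n\sum_{x_i\in B}\varphi(y_i,\bar f_n(x_i))\to\int_B\pi_x(\varphi)\,P_X(dx)\quad\text{in probability}$$
for all Borel sets $B\subset A$ and all continuous $\varphi$. Statement (S) implies the *classical* margin law $P(\cdot|x)\otimes\delta_{f_p^*(x)}$ on $\hat X$.

Now let $X\subset\mathbb R^d$ and let $m>d/2$ be an integer. A **Sobolev kernel of order $m$** is the restriction to $X$ of the reproducing kernel of $H^m(\mathbb R^d)$ with norm
$$\|f\|_H^2=\sum_{l=0}^mb_l\int|\nabla^lf|^2,\qquad b_0>0,\quad b_l\ge0,\quad b_m=1.$$
Here $\nabla^lf$ is the full tensor of derivatives of order $l$. These kernels are universal. Up to a factor they include all Matérn kernels with spectral density $(a^2+|\xi|^2)^{-m}$, for example the Laplace kernel in odd dimensions. We extend $f_n$ to $\mathbb R^d$ by its kernel expansion, so that (2) holds for all $g\in H^m(\mathbb R^d)$.

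Let $Q_R:=(-R,R)^d$, and let $|B|$ denote the Lebesgue measure of a set $B$. Functions in $H^m_{\rm loc}(\mathbb R^d)$ are continuous. We call such a function $F$ **tame** if
$$\limsup_{R\to\infty}R^{-d}\int_{Q_R}|\nabla^mF|^2<\infty\quad\text{and}\quad\lim_{M\to\infty}\limsup_{R\to\infty}R^{-d}\,|Q_R\cap\{|F|>M\}|=0.$$
The tame functions form a translation invariant vector space containing the constants.

## 3 Limit laws for the margins

We begin with pure noise. Given a distribution $W$ on $\mathbb R^d$, a *solution of the obstacle problem* is a tame function $F$ with
$$|F|\le1,\qquad W-2(-\Delta)^mF\ \begin{cases}\le0&\text{on }\{F<1\},\\ \ge0&\text{on }\{F>-1\},\end{cases}\tag{O}$$
in the sense of distributions. These are the optimality conditions for minimizing $\int|\nabla^mF|^2-\int WF$ subject to $|F|\le1$.

**Proposition 1.** *If $W$ is Gaussian white noise, then almost surely (O) has exactly one solution $F$. The law $\nu_{m,d}$ of $F(0)$ is symmetric, has no atoms, and has support $[-1,1]$. It does not change if $W$ is multiplied by a positive constant.*

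**Theorem 1.** *Let $k$ be a Sobolev kernel of order $m$. Let $U\subset X$ be a nonempty open subset of $\mathbb R^d$ on which $\eta=1/2$ and on which $P_X$ has a density $\rho$ with $\rho$ and $1/\rho$ locally bounded. Assume $\lambda_nn^{2m/d}\to\infty$. Then the 1-SMC has the margin law*
$$\tfrac12(\delta_{-1}+\delta_1)\otimes\nu_{m,d}$$
*on $U$ if and only if $\lambda_n^2n\to0$.*

Nothing is assumed about $P$ outside $U$. The limit does not depend on the density, the kernel width or the particular sequence $(\lambda_n)$. The range $n^{-2m/d}\ll\lambda_n\ll n^{-1/2}$ always contains $\lambda_n=1/(2Cn)$, which is the SVM with a fixed cost parameter $C$.

We turn to smaller $\lambda_n$. Let $c>0$ and let $\omega=\sum_i\delta_{(u_i,y_i)}$ be a locally finite configuration of distinct points $u_i\in\mathbb R^d$ with labels $y_i$. A *solution for $\omega$* is a tame function $F$ with
$$2c(-\Delta)^mF=\sum_i\alpha_iy_i\delta_{u_i}\quad\text{for some }\alpha_i\in\Lambda_p(y_iF(u_i)).\tag{P}$$

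**Proposition 2.** *Let $p\in\{1,2\}$, $c,\rho>0$ and $0<\eta<1$. Let the $u_i$ form a Poisson process of intensity $\rho$, with independent labels that are positive with probability $\eta$. Then almost surely (P) has exactly one solution $F$. The second marginal of the probability measure*
$$\pi_{c,\rho,\eta}(\varphi):=\frac1\rho\,\mathbb E\sum_{u_i\in[0,1]^d}\varphi(y_i,\bar F(u_i))$$
*is not a point mass.*

For $\eta\in\{0,1\}$ we put $\pi_{c,\rho,\eta}:=\delta_{(2\eta-1,\,2\eta-1)}$.

**Theorem 2.** *Let $k$ be a Sobolev kernel of order $m$, let $p\in\{1,2\}$, and let $P_X$ have a Lebesgue density $\rho$. Assume $\lambda_n\to0$ and put $c_n:=\lambda_nn^{2m/d}$.*

*(i) If $c_n\to\infty$, then (S) holds.*

*(ii) If $c_n\to c\in(0,\infty)$, then the $p$-SMC has margin law $\pi_{c,\rho(x),\eta(x)}$ on $X$.*

*(iii) If $c_n\to0$, then it has margin law $\eta(x)\delta_{(1,1)}+(1-\eta(x))\delta_{(-1,-1)}$ on $X$.*

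*In particular, if $P_X(0<s<1/2)>0$, then (S) holds if and only if $c_n\to\infty$.*

Here $\rho$ and $\eta$ are merely measurable, and the threshold is sharp for each single distribution of this kind. Part (i) is a special case of a statement for all universal kernels. Let $\Phi(x):=k(x,\cdot)$ and $\Sigma:=\mathbb E\,\Phi(x)\otimes\Phi(x)$, and let $\mathcal N(\lambda):=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$ be the effective dimension.

**Theorem 3.** *Let $k$ be universal, $P$ arbitrary and $p\in\{1,2\}$. If $\lambda_n\to0$ and $\mathcal N(\lambda_n)/n\to0$, then (S) holds, for $p=2$ even with $X$ in place of $\hat X$. A null sequence satisfies the second condition if $\liminf n\lambda_n>0$. For a Sobolev kernel of order $m$ it does so if $\lambda_nn^{2m/d}\to\infty$.*

This contains [17, Thm. 1]. Theorems 1 and 2 use that the norm is given by a differential operator, and we make no corresponding claim for fractional orders or for the Gaussian kernel.

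## 4 Consequences for margin-based bounds

Bounds such as that of [3] estimate the risk by a complexity term plus the fraction $\hat{\mathcal R}_{0,\gamma,T}(f_n)$ of samples with $y_if_n(x_i)<\gamma$. For the 1-SMC, [17] places this fraction asymptotically in $[\mathcal R_P,\mathcal R_P+\frac12P_X(X\setminus\hat X)]$, and attains the right endpoint on a two-point space. In the regime of Theorem 1 we can compute the limit.

**Proposition 3.** *In the setting of Theorem 1, let $\lambda_n^2n\to0$ and let $U$ agree with $X\setminus\hat X$ up to a $P_X$-null set. Then for every $0<\gamma<1$,*
$$\hat{\mathcal R}_{0,\gamma,T}(f_n)\to\mathcal R_P+P_X(U)\,\nu_{m,d}([0,\gamma])\quad\text{in probability}.$$

*Proof.* The boundary of $\{(y,t):yt<\gamma\}$ is a null set for the laws given by Theorems 1 and 3. Hence $\hat X$ contributes $\int_{\hat X}s\,dP_X$ and $U$ contributes $P_X(U)(\frac12+\nu_{m,d}([0,\gamma]))$. □

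By Proposition 1 the limit is continuous and strictly increasing in $\gamma$, and it runs through the whole interior of the above interval. So for every fixed $\gamma$ the margin term stays away from the Bayes risk.

## 5 Proofs

The letter $C$ denotes constants that may change from line to line. We use two standard facts.

**(F1)** On a cube $Q$, let $q$ be the $L_2(Q)$-projection of $F\in H^m(Q)$ onto the polynomials of degree less than $m$. By the Poincaré and Sobolev inequalities,
$$\|F-q\|_\infty+\|F-q\|_{H^m(Q)}\le C_Q\|\nabla^mF\|_{L_2(Q)}.$$

**(F2)** Fix a function $g$, a finite-dimensional function space $V$ and $\tau\in[0,1]$. In $L_2$ of any probability measure, the functions $v+g$, $v\in V$, clipped to $[-\tau,\tau]$, have $\varepsilon$-entropy at most $C(1+\dim V)\log(2/\varepsilon)$ for $0<\varepsilon\le1$. This is the entropy bound for VC-subgraph classes [21, Sect. 2.6].

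### 5.1 The classical law

*Proof of Theorem 3.* Write $\lambda=\lambda_n$. Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $\lambda$, and let $\Pi$ be the projection onto $V^\perp$. Then $\dim V\le2\mathcal N(\lambda)$ and $\mathbb E\|\Pi\Phi(x)\|^2\le2\lambda\mathcal N(\lambda)$. By Sudakov's inequality, the empirical $L_2$ entropy of $\{g\in V^\perp:\lambda\|g\|_H^2\le1\}$ at scale $\varepsilon$ is at most
$$C\varepsilon^{-2}(\lambda n)^{-1}\sum_i\|\Pi\Phi(x_i)\|^2.$$
Apply (F2) to each member of such a net. It follows that, at each fixed scale, $\{\bar f:\lambda\|f\|_H^2\le1\}$ has expected empirical entropy $O(1+\mathcal N(\lambda))=o(n)$.

Given the $x_i$, the variables $w_i:=y_i-(2\eta(x_i)-1)$ are independent, centered and bounded. Hoeffding's maximal inequality on a net of arbitrarily small fixed scale therefore gives
$$\mathbb ES_n\to0,\qquad S_n:=\sup_{\lambda\|f\|_H^2\le1}\frac1n\sum_iw_i\bar f(x_i).$$

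Let $r_x(t):=\eta(x)L^p(t)+(1-\eta(x))L^p(-t)$. For $|t|\le1$ we have $r_{x_i}(t)=L^p(y_it)+pw_it$, and clipping does not increase the loss. Hence for every $g\in H$,
$$\mathbb E\,\frac1n\sum_ir_{x_i}(\bar f_n(x_i))\le\lambda\|g\|_H^2+\mathbb E\,r_x(g(x))+p\,\mathbb ES_n.$$
By universality, $\inf_g\mathbb E\,r_x(g(x))=\mathbb E\,r_x(f_p^*(x))$. For $|t|\le1$ the excess $r_x(t)-r_x(f_p^*(x))$ equals $|2\eta(x)-1|\,|t-f_1^*(x)|$ if $p=1$, and $|t-f_2^*(x)|^2$ if $p=2$. This proves the claim for $p=2$. For $p=1$ it proves (S) on $\{|2\eta-1|\ge\delta\}$, and we let $\delta\to0$.

Since $\Sigma$ has finite trace, dominated convergence gives $\lambda\mathcal N(\lambda)\to0$ as $\lambda\to0$. So $\liminf n\lambda_n>0$ suffices.

For a Sobolev kernel, cover $X$ by $O(\sigma^{-d})$ cubes of side $\sigma:=\lambda^{1/(2m)}$. The functions whose polynomial projections vanish on all these cubes form a subspace of codimension $O(\sigma^{-d})$. On this subspace (F1) gives $\sup_X|g|^2\le C\sigma^{2m-d}\|g\|_H^2$, so the compression of $\Sigma$ to it has trace at most $C\sigma^{2m-d}$. The operator $\Sigma(\Sigma+\lambda)^{-1}$ is dominated both by the identity and by $\Sigma/\lambda$. Thus $\mathcal N(\lambda)\le C\lambda^{-d/(2m)}$. □

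### 5.2 Uniqueness for the limit problems

**Lemma 1.** *Let $D$ be tame, let $(-\Delta)^mD$ be a signed Radon measure, and suppose $D\cdot(-\Delta)^mD\le0$. Then $D$ is constant.*

*Proof.* Put $G:=D(R\,\cdot)$ and
$$a(R):=\int_{Q_1}|\nabla^mG|^2=R^{2m-d}\int_{Q_R}|\nabla^mD|^2.$$
Let $\chi\ge0$ be a smooth cutoff that equals $1$ on $Q_1$ and is supported in $Q_2$. Mollifications of $\chi G$ converge uniformly and in $H^m$, so $\int\nabla^mG\cdot\nabla^m(\chi G)\le0$. With all norms taken on $Q_2$, Leibniz' rule yields
$$a(R)\le C\|\nabla^mG\|_{L_2}\|G\|_{H^{m-1}}.$$
For every $\varepsilon>0$ we have $\|G\|_{H^{m-1}}\le\varepsilon\|\nabla^mG\|_{L_2}+C_\varepsilon\|G\|_{L_2}$. For every $\delta>0$, tameness provides an $M$ with $|Q_2\cap\{|G|>M\}|\le\delta^2$ for all large $R$. Then
$$\|G\|_{L_2}\le CM+\delta\|G\|_\infty\le CM+C\delta\big(\|\nabla^mG\|_{L_2}+\|G\|_{L_2}\big).$$
Choose first $\varepsilon$ and then $\delta$ small, and note that $\|\nabla^mG\|_{L_2}^2\le a(2R)$. For all large $R$ we obtain
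$$a(R)\le2^{-2m-1}a(2R)+C'$$
with $C'$ independent of $R$. Since $a(R)=O(R^{2m})$, iteration gives $a(R)\le2C'$. As $2m>d$, this forces $\nabla^mD=0$. So $D$ is a polynomial, and the second tameness condition makes it constant. □

In particular, *two solutions for the same data differ by a constant*. For (P) this follows because $\Lambda_p$ is nonincreasing. For (O), the distribution $\mu:=W-2(-\Delta)^mF$ has a sign on each of two open sets that cover $\mathbb R^d$. Hence it is a Radon measure, with positive part on $\{F=1\}$ and negative part on $\{F=-1\}$. If $F',\mu'$ belong to a second solution and $D:=F-F'$, then $2D(-\Delta)^mD=D\mu'-D\mu\le0$.

We view $F$ as an element of $C(\mathbb R^d)$, $W$ as an element of $H^{-m-1}_{\rm loc}$, and $\omega$ as a Radon measure with the vague topology. These spaces are Polish, and being a solution is a Borel relation. The events below and the solution map are therefore universally measurable.

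**Lemma 2.** *For a positive multiple of white noise, (O) has almost surely at most one solution. The same holds for (P) in the setting of Proposition 2.*

*Proof.* Fix a test function $\psi\ge0$, $\psi\ne0$. If a solution of (O) stays below $1$, then $W(\psi(\cdot-v))\le2\|(-\Delta)^m\psi\|_{L_1}$ for all $v$. This has probability zero, because disjoint translates give i.i.d. Gaussian variables. By symmetry, almost surely every solution takes both values $\pm1$. Two solutions that differ by a constant are then equal.

Now consider (P). Almost surely both labels occur. Then every solution has the following property:
$$\text{for every }t\in\mathbb R\text{ there is an }i\text{ with }\alpha_iy_i(F(u_i)-t)>0.\tag{3}$$
Otherwise Lemma 1, applied to $F-t$, makes $F$ constant. All $\alpha_i$ then vanish, so $F\ge1$ and $F\le-1$, which is absurd.

Call a point *active* if $\alpha_i>0$. Active points satisfy $y_iF(u_i)\le1$. Hence (3) with $t=1$ yields an active negative point with $F(u_i)<1$, and with $t=-1$ an active positive point with $F(u_i)>-1$.

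Since solutions differ by constants, they all have the same coefficients. For $p=2$ the coefficient of an active point determines $F(u_i)$, and uniqueness follows.

For $p=1$ the solutions, if there are any, are the functions $F+t$ with $t$ in a closed interval. This interval is bounded because both labels have active points. Let $\ell(\omega)$ be its length, with $\ell(\omega):=0$ if there is no solution. By ergodicity, $\ell(\omega)$ almost surely equals a constant $\ell$. Suppose $\ell>0$, and normalize the interval to $[0,\ell]$. Then all $\alpha_i$ lie in $\{0,1\}$.

By the Mecke formula [12, Thm. 4.1], an almost sure property of $\omega$ is almost surely shared by $\omega+\delta_{(u,y)}$ for almost all $u$ and both $y$. Suppose there is an inactive positive point. Then $F\ge1$ at this point, while $F\le1-\ell$ at an active positive point. So the open set $\{1-\ell<F<1\}$ is nonempty. Add a positive point $u$ in this set. The solutions for the new configuration are exactly
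$$F+t,\qquad1-F(u)\le t\le\ell.$$
Indeed, these are solutions with coefficient $0$ at $u$, and any other solution differs from them by a constant and has the same coefficients. The new interval is shorter than $\ell$ for a set of $u$ of positive measure, so this situation has probability zero. Inactive negative points are excluded in the same way.

Thus almost surely there is a solution with all $\alpha_i=1$. By the Mecke formula again, there are $\omega$ and $u$ such that both $\omega$ and $\omega+\delta_{(u,1)}$ have such a solution. Their difference $D$ is tame and satisfies $2c(-\Delta)^mD=\delta_u$. Lemma 1 applied to $D-D(u)$ gives a contradiction. Hence $\ell=0$. □

### 5.3 Local estimates

For an integer $\kappa$, call a cube *$r$-mixed* if each of its $\kappa^d$ congruent subcubes contains at least $r$ points of each label.

**Lemma 3.** *There are $\kappa$ and $C$, depending only on $m$ and $d$, such that on every $r$-mixed unit cube $Q$, $r>0$,*
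$$\|F\|_{H^m(Q)}\le C\Big(\|\nabla^mF\|_{L_2(Q)}+\frac1r\sum_{u_i\in Q}L^p(y_iF(u_i))\Big).$$

*Proof.* Let $q$ be as in (F1). Polynomials of degree less than $m$ with supremum norm $1$ on $Q$ are uniformly Lipschitz. For large $\kappa$ there is thus a subcube on which $q$ has constant sign and $|q|\ge\|q\|_\infty/2$. Each point of the opposite label in this subcube has loss at least $\|q\|_\infty/2-\|F-q\|_\infty$. This bounds $\|q\|_\infty$, and (F1) completes the proof. □

We keep this value of $\kappa$ from now on.

**Lemma 4.** *Let $u_1,\dots,u_r$ lie in a unit cube $Q$, let $\chi_i\in[0,1]$, and let the $y_i$ be independent symmetric signs. Then*
$$\xi:=\sup_{F\in H^m(Q)}\frac{|\sum_i\chi_iy_i\bar F(u_i)|}{1+\|\nabla^mF\|_{L_2(Q)}}\qquad\text{satisfies}\qquad\mathbb E\xi^2\le Cr.$$

*Proof.* Put $\tau:=(1+\|\nabla^mF\|_{L_2(Q)})^{-1}$. Then $\tau\bar F$ is $\tau F$ clipped to $[-\tau,\tau]$. By (F1), $\tau F=q+g$ with $q$ a polynomial of degree less than $m$ and $\|g\|_{H^m(Q)}\le C$. This ball has $\varepsilon$-entropy $O(\varepsilon^{-d/m})$ in the supremum norm [5]. Discretize $g$ and $\tau$, and apply (F2). The class of all $\tau\bar F$ then has empirical $L_2$ entropy $O(\varepsilon^{-d/m})$, uniformly in the points. It is bounded by $1$ and contains $0$. Since $d/m<2$, Dudley's entropy bound [21, Sect. 2.2] gives the assertion. □

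On pure noise the bound (1) is too weak for our purpose. The next lemma improves it locally.

**Lemma 5.** *Let $k$ and $U$ be as in Theorem 1, let $p=1$, and let $K\subset U$ be a closed cube. Suppose that $h=h_n\in(0,1]$ satisfies $\lambda_n\ge c_0h^{2m}(nh^d)^{-1/2}$ for some $c_0>0$. Then there are events $\Omega_n$ with $P^n(\Omega_n)\to1$ and*
$$\mathbb E\big[\mathbf 1_{\Omega_n}h^{2m}\|f_n\|_{H^m(K)}^2\big]=O(1).$$

*Proof.* Choose concentric cubes $K=K_1\subset K_2\subset\cdots$ inside a compact set $K'\subset U$, with side lengths increasing by a fixed multiple of $j^{-2}$ at step $j$. Choose smooth cutoffs $0\le\chi_j\le1$ that equal $1$ on $K_j$, are supported in $K_{j+1}$, and have derivatives up to order $m$ bounded by $Cj^{2m}$. Put
$$E_j:=\|\nabla^mf_n\|^2_{L_2(K_j)},\qquad Z_j:=\|f_n\|_{H^{m-1}(K_{j+1})},\qquad J:=\lceil\log_2n\rceil.$$
Leibniz' rule gives
$$E_j\le\langle f_n,\chi_jf_n\rangle_H+Cj^{2m}Z_j\big(E_{j+1}^{1/2}+Z_j\big).\tag{4}$$

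We first bound $Z_j$. Fix a small $\theta>0$ and divide $K_{j+1}$ into congruent cubes of side $\sigma_j\in[\theta j^{-2m}/2,\theta j^{-2m}]$. Put $c_1:=\frac14\kappa^{-d}\inf_{K'}\rho$. Let $\Omega_n$ be the event that, for all $j\le J$, all these cubes are $c_1n\sigma_j^d$-mixed. The number of cubes and the numbers $1/\sigma_j$ are bounded by a power of $\log n$. So Chebyshev's inequality and a union bound give $P^n(\Omega_n)\to1$.

On $\Omega_n$ we rescale Lemma 3 to each cube, sum over the cubes, and use (1). This gives
$$Z_j\le C\sigma_jE_{j+1}^{1/2}+C\sigma_j^{-m-d},\tag{5}$$
with $C$ independent of $\theta$. For a sufficiently small fixed $\theta$, Young's inequality now bounds the last term of (4) by $\frac14E_{j+1}+Cj^C$.

Next we bound the inner product. For $\alpha\in\Lambda_1(t)$ we have $\alpha t\le\bar t$. Hence (2) yields
$$2\lambda_n\langle f_n,\chi_jf_n\rangle_H\le\frac1n\sum_i\chi_j(x_i)y_i\bar f_n(x_i).$$
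Divide $K_{j+1}$ into $\lceil1/h\rceil^d$ congruent cubes $Q$. Given the $x_i$, the labels in $U$ are independent symmetric signs. Let $\xi_Q$ be the variable of Lemma 4 for the rescaled cube $Q$. Then $\Xi_j^2:=\frac1n\sum_Q\xi_Q^2$ satisfies $\mathbb E\Xi_j^2\le C$. By Cauchy–Schwarz, the right-hand side above is at most
$$\frac Cn\sum_Q\xi_Q\big(1+h^{m-d/2}\|\nabla^mf_n\|_{L_2(Q)}\big)\le C(nh^d)^{-1/2}\,\Xi_j\,\big(1+h^{2m}E_{j+1}\big)^{1/2}.$$

Put $e_j:=h^{2m}E_j$. The assumption on $\lambda_n$, Young's inequality and (4) show that on $\Omega_n$
$$e_j\le\tfrac12e_{j+1}+C(j^C+\Xi_j^2)\qquad(j\le J).$$
By (1), $e_{J+1}\le h^{2m}/\lambda_n\le\sqrt n/c_0$. Iteration gives $\mathbb E[\mathbf 1_{\Omega_n}e_2]=O(1)$. Finally, (5) with $j=1$ shows that $\|f_n\|^2_{H^m(K)}\le C(1+E_2)$ on $\Omega_n$. □

### 5.4 The local limit

We treat two cases together.

- **Case O.** The assumptions of Theorem 1 hold and $\lambda_n^2n\to0$. Let $A\subset U$ be a closed cube, $h:=(\lambda_n^2n)^{1/(4m-d)}$ and $c_n:=c:=1$.
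- **Case P.** The assumptions of Theorem 2(ii) hold. Let $A:=\{\rho>0,\ 0<\eta<1\}$, assume $|A|>0$, and put $h:=n^{-1/d}$.

Write $N:=nh^d$. In both cases $h\to0$ and $c_n=\lambda_nh^{-2m}N^{1/2}$. In Case P we have $N=1$. In Case O the condition $\lambda_nn^{2m/d}\to\infty$ says that $N\to\infty$.

Let $z$ be uniformly distributed on $A$ and independent of $T$. Define
$$u_i:=\frac{x_i-z}h,\qquad F_n(u):=f_n(z+hu),\qquad\omega_n:=\frac1N\sum_i\delta_{(u_i,y_i)},$$
and in Case O also $W_n:=N^{-1/2}\sum_iy_i\delta_{u_i}$. Equation (2) becomes
$$2c_n\sum_{l=0}^mb_lh^{2(m-l)}(-\Delta)^lF_n=N^{-1/2}\sum_i\alpha_iy_i\delta_{u_i}.\tag{6}$$

Almost surely $z$ is a Lebesgue point of $\rho\eta$ and $\rho(1-\eta)$. Conditionally on such a $z$, the data converge in law as follows. In Case P, $\omega_n$ tends to the Poisson configuration $\omega$ with parameters $\rho(z)$ and $\eta(z)$. In Case O, $\omega_n$ tends to $\omega:=\rho(z)\,du\otimes\frac12(\delta_{-1}+\delta_1)$, and $W_n$ tends to white noise $W$ of variance $\rho(z)$. For the last statement, Lindeberg's theorem gives the finite-dimensional limits. Tightness in $H^{-m-1}_{\rm loc}$ follows because $\mathbb E\|\psi W_n\|_{H^{-m}}^2=O(1)$ for every test function $\psi$.

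**Lemma 6.** *The limit data almost surely admit a solution $F$ of (O), respectively (P). The functions $F_n$ converge to $F$ in law in $C(\mathbb R^d)$, jointly with $z$ and the data.*

*Proof. Tightness.* Fix $R$ and integrate first over $z$. By (1),
$$\mathbb E\,\frac1N\sum_{u_i\in Q_R}L^p(y_iF_n(u_i))\le\frac{|Q_R|}{|A|}.$$
In the same way,
$$\mathbb E\Big[\mathbf 1_{\Omega_n}\int_{Q_R}|\nabla^mF_n|^2\Big]\le\frac{|Q_R|}{|A|}\,\mathbb E\Big[\mathbf 1_{\Omega_n}h^{2m}\int_{A+Q_{hR}}|\nabla^mf_n|^2\Big]=O(1).\tag{7}$$
In Case O this uses Lemma 5 for a cube slightly larger than $A$. In Case P we let $\Omega_n$ be the sure event and use (1).

In Case O the unit cube is $c_1N$-mixed with probability tending to $1$. In Case P the limiting probability that $Q_R$ contains a $1$-mixed lattice cube tends to $1$ as $R\to\infty$. For any unit cube $Q\subset Q_R$, (F1) gives
$$\|F_n\|_{H^m(Q_R)}\le C_R\big(\|\nabla^mF_n\|_{L_2(Q_R)}+\|F_n\|_{L_2(Q)}\big).$$
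Together with Lemma 3, this shows that the $H^m$ norm of $F_n$ on each fixed cube is bounded in probability. By the compact Sobolev embedding, $(F_n)$ is tight in $C(\mathbb R^d)$.

*Tameness.* Consider a joint limit along a subsequence, and let $F$ be the limit of $F_n$. For fixed $v$ the laws of $z$ and $z+hv$ have total variation distance tending to $0$, so $F$ is stationary. Lower semicontinuity and (7) give $\mathbb E\int_{Q_1}|\nabla^mF|^2<\infty$. Apply the multiparameter ergodic theorem [10, Ch. 10] to $\int_{[0,1]^d}|\nabla^mF|^2$ and to $|[0,1]^d\cap\{|F|>M\}|$, and let $M\to\infty$. It follows that $F$ is almost surely tame.

*The equation.* By Skorokhod's theorem we may assume almost sure convergence. The left-hand side of (6) then tends to $2c(-\Delta)^mF$ in the sense of distributions.

In Case P the labelled points converge locally, their coefficients are locally bounded, and $\Lambda_p$ has a closed graph. Hence $F$ solves (P).

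In Case O, $W_n$ minus the right-hand side of (6) equals $N^{-1/2}\sum_i(1-\alpha_i)y_i\delta_{u_i}$. This measure is nonpositive on $\{F_n<1\}$ and nonnegative on $\{F_n>-1\}$. Locally uniform convergence yields the sign conditions in (O).

Suppose that $F>1$ on the support of a test function $\psi\ge0$, $\psi\ne0$. For large $n$, positive points there have $\alpha_i=0$ and negative points have $\alpha_i=1$. The right-hand side of (6), tested with $\psi$, is then
$$-N^{1/2}\int\psi(u)\,\omega_n(du,\{-1\})\to-\infty,$$
although the left-hand side converges. Thus $F\le1$, and likewise $F\ge-1$.

By Lemma 2 the limit data determine $F$. So all subsequential limits have the same joint law. □

*Proof of Propositions 1 and 2.* Uniqueness is Lemma 2. Existence follows from Lemma 6, applied with constant $\eta$ and with $P_X$ uniform on a cube of volume $1/\rho$. By uniqueness the solution commutes with translations of the data.

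For (P), fix $t\in[-1,1]$. By (3) and the remarks following it, almost surely some point has $\bar F(u_i)\ne t$. By stationarity the expected number of such points in $[0,1]^d$ is positive. This proves Proposition 2.

For (O), $-F$ is the solution for $-W$, which gives symmetry. For $a>0$, $F(\cdot/a)$ is the solution for $a^{-2m}W(\cdot/a)$, which has the law of $a^{d/2-2m}W$. Hence the law of $F(0)$ does not depend on the variance. The function $F$ is continuous and takes both values $\pm1$, so it visits every open subinterval of $[-1,1]$ on a set of positive measure. By stationarity, $\nu_{m,d}$ has full support.

It remains to exclude atoms. Let $Z:=\frac12(1+(-\Delta)^m)^{-1}W$. This is a stationary Gaussian field with spectral density proportional to $(1+|\xi|^{2m})^{-2}$. With $\mu$ as in Section 5.2, $2(-\Delta)^m(F-Z)=2Z-\mu$ is a Radon measure. By elliptic regularity, on $Q_2$ the function $F-Z$ is the sum of a smooth function and $\Gamma*\mu_0$. Here $\mu_0$ is a finite signed measure with compact support, and $\Gamma$ is the standard fundamental solution of $(-\Delta)^m$, which is continuous since $2m>d$.

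Let $T_r$ be $r^{-2m}$ times the difference of order $2m$ with step $r$ in the first coordinate. It equals $\partial_1^{2m}$ followed by convolution with a probability measure. The Fourier multiplier $\xi_1^{2m}/|\xi|^{2m}$ is of weak type $(1,1)$ [16, Ch. II–IV]. Applying this to mollifications of $\mu_0$ and passing to the limit, we get
$$|\{|T_r(\Gamma*\mu_0)|>M\}|\le C\|\mu_0\|/M$$
uniformly in $r$. So if $u$ is uniform on $Q_1$ and independent of $W$, then $T_r(F-Z)(u)$ is bounded in probability as $r\to0$.

On the other hand, $T_rZ(u)$ is centered Gaussian. Its variance tends to infinity by Fatou's lemma, because $\int\xi_1^{4m}(1+|\xi|^{2m})^{-2}d\xi=\infty$. Hence $\mathbb P(T_rF(u)=0)\to0$. For fixed $t$, continuity of translations in $L_{1,\rm loc}$, applied to the indicator of $\{F=t\}$, gives $\mathbb P(F(u)=t,\ T_rF(u)\ne0)\to0$. Therefore $\nu_{m,d}(\{t\})=\mathbb P(F(u)=t)=0$. □

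**Lemma 7.** *In Cases O and P the classifier has on $A$ the margin law $(\pi_x)$ stated in Theorem 1 and Theorem 2(ii), respectively.*

*Proof.* Fix a continuous $\varphi$ with $|\varphi|\le1$. For $R\in\mathbb N$ put
$$M_{n,R}:=\frac1{|Q_R|}\int_{Q_R\times Y}\varphi(y,\bar F_n(u))\,\omega_n(du,dy),$$
and define $M_R$ in the same way from $F$ and $\omega$. Given $z$, the pair $(\omega,F)$ is a translation equivariant function of white noise or of a Poisson process. It is therefore ergodic under integer shifts, and
$$\mathbb E[M_R\,|\,z]=\rho(z)\pi_z(\varphi)=:\zeta(z).$$
The mean ergodic theorem, followed by dominated convergence in $z$ with bound $2\rho(z)$, gives $\mathbb E|M_R-\zeta(z)|\to0$ as $R\to\infty$.

Almost surely $\omega$ does not charge $\partial Q_R\times Y$. So by Lemma 6, $(z,M_{n,R})$ converges in law to $(z,M_R)$. The variables $|M_{n,R}|$ are dominated by $\omega_n(Q_R\times Y)/|Q_R|$. These bounds converge in law and their expectations converge to that of the limit, so they are uniformly integrable. Since the law of $z$ is fixed, we may approximate $\zeta$ in $L_1(A)$ by bounded continuous functions. We conclude that
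$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb E|M_{n,R}-\zeta(z)|=0.\tag{8}$$

For a Borel set $B\subset A$, Fubini's theorem gives
$$\int_BM_{n,R}\,dz=\frac1n\sum_i\beta_n(x_i)\,\varphi(y_i,\bar f_n(x_i)),\qquad\beta_n(x):=\frac{|B\cap(x+Q_{hR})|}{|Q_{hR}|}.$$
The measure $P_X$ has a density near the closure of $A$. Hence Lebesgue's density theorem gives $\beta_n\to\mathbf 1_B$ in $L_1(P_X)$. As $\int_B\zeta\,dz=\int_B\pi_x(\varphi)\,P_X(dx)$, the assertion follows from (8). □

### 5.5 The limit theorems

*Proof of Theorem 1.* If $\lambda_n^2n\to0$, Lemma 7 gives the margin law on every closed cube in $U$. Finitely many such cubes cover $U$ up to a set of arbitrarily small probability, so the law holds on $U$.

Conversely, let $\lambda_n^2n\ge c_0^2>0$ along a subsequence, and fix a closed cube $K\subset U$. By Lemma 5 with $h=1$, $\|f_n\|_{H^m(K)}$ is bounded in probability along this subsequence. Since $H^m(K)$ embeds into a Hölder space, there is a small fixed cube $B\subset K$ on which $f_n$ eventually has oscillation less than $1$ with probability at least $1/2$. But $\nu_{m,d}$ has full support. The stated margin law would thus force, with probability tending to $1$, samples in $B$ with $f_n>1/2$ and samples in $B$ with $f_n<-1/2$. □

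*Proof of Theorem 2.* Part (i) is contained in Theorem 3.

(ii) Lemma 7 covers $\{0<\eta<1\}$. Let $B:=\{\eta=1\}$. By (1) we have $\frac1n\sum_i\alpha_i^2\le4$. Hence (1) and (2) give, for every $g\in H$,
$$\frac1n\sum_{x_i\in B}\alpha_i\le2\sqrt{\lambda_n}\,\|g\|_H+2\Big(\frac1n\sum_i(g-\mathbf 1_B)^2(x_i)\Big)^{1/2}$$
almost surely. As $H$ is dense in $L_2(P_X)$, the left-hand side tends to $0$ in probability. Positive samples satisfy $1-\bar f_n(x_i)\le2\alpha_i$, so the margin law on $B$ is $\delta_{(1,1)}$. The set $\{\eta=0\}$ is treated in the same way.

(iii) Fix $r>0$ and put $\sigma:=rn^{-1/d}$. Call a sample *isolated* if no other sample lies within distance $2\sigma$. Let $\psi$ be smooth, supported in the unit ball, and equal to $1$ at the origin. Put
$$g:=\sum_{i\text{ isolated}}y_i\,\psi\big((\cdot-x_i)/\sigma\big).$$
The supports are disjoint, so $\lambda_n\|g\|_H^2\le C\lambda_nn\sigma^{d-2m}=Cr^{d-2m}c_n\to0$. The average loss of $g$ is the fraction of non-isolated samples. By Lebesgue's differentiation theorem, its expectation has upper limit at most $\int\min\{1,Cr^d\rho\}\,dP_X$. Comparing $f_n$ with $g$ and letting $r\to0$, we find $\mathbb E\frac1n\sum_iL^p(y_if_n(x_i))\to0$. Thus $\frac1n\sum_i|\bar f_n(x_i)-y_i|\to0$ in probability, which gives (iii).

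Finally, suppose $c_n\not\to\infty$. Then (ii) or (iii) applies along a subsequence. Wherever $0<\eta(x)<1$, the second marginal of the resulting law is not a point mass, so the law is not classical. If $P_X(0<s<1/2)>0$, this rules out (S). □
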